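# Exact oracle inequalities for warped kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warped kernel estimators recover a function $s$ from transformed data $(\Phi(X),Y)$ in regression, current status and right-censoring models. Chagny (2015) selects their bandwidth so as to reach the best bias-variance bound over a finite collection, up to a factor $c_1>1$ and a remainder of order $1/n$. We reduce this factor to exactly one and keep a remainder of order $1/n$, with no logarithm. The benchmark is the true risk of the best kernel estimator built on the whole sample, and only two moments are required. For Gaussian-type kernels of any order and a bounded warped domain, the benchmark runs over all bandwidths in $(0,1]$. The estimator is a mixture of warped kernel estimators, computed by convex programming. We also show that neither the constant nor the order of the remainder can be improved.

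**Keywords:** Adaptive estimator. Aggregation. Censored data. Median of means. Oracle inequality. Warped kernel.

**AMS Subject Classification 2020:** 62G05; 62G08; 62N02.

## 1. Introduction

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair of real random variables $(X,Y)$, where $X$ has a density $f_X$. Regression functions, conditional variances, distribution functions under interval censoring and hazard rates all take the form

$$s(x)=\frac{f_X(x)}{\phi(x)}\,\mathbb E[\theta(Y)\mid X=x],\tag{1}$$

where $\theta$ is given and $\phi$ is the derivative of a warping function $\Phi$. Following Yang (1981) and Stute (1984), Chagny (2015) estimates $s$ by

$$\hat s_h(x)=\frac1n\sum_{i=1}^n\theta(Y_i)K_h\big(\Phi(x)-\Phi(X_i)\big),\qquad K_h=h^{-1}K(\cdot/h).$$

Her main result (Theorem 3, in the numbering of the preprint) treats a known $\Phi$ and a bounded $s$. A bandwidth $\hat h$ is chosen in a finite set $\mathcal H_n$ by the method of Goldenshluger and Lepski (2011). With $\|t\|_\phi^2=\int t^2\phi$, it satisfies

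$$\mathbb E\|\hat s_{\hat h}-s\|_\phi^2\le c_1\min_{h\in\mathcal H_n}\left\{\|s-\mathbb E\hat s_h\|_\phi^2+\frac{\mathbb E[\theta^2(Y)]\,\|K\|_2^2}{nh}\right\}+\frac{c_2}{n}.\tag{2}$$

The constant $c_1$ produced by the proof is at least $21$. More than four moments are assumed when $\mathcal H_n$ reaches bandwidths of order $1/n$. The method has since been extended to multivariate designs (Chagny et al. 2019), circular responses (Nguyen et al. 2023) and diffusion paths (Marie and Rosier 2024).

Smaller leading constants have been obtained at the cost of larger remainders. Halconruy and Marie (2020, Theorem 3.2) apply the method of Lacour et al. (2017) to weighted kernel sums of the above type. Under an exponential moment, they obtain a factor $1+\vartheta$ and a remainder containing $(\ln n)^5/(\vartheta n)$. For densities, Rigollet and Tsybakov (2007, Theorem 5.1) compete with all bandwidths, with a factor $1+c/\ln n$ and a remainder of order $(\ln n)^3/n$. Chernova et al. (2018) give finer bounds in probability, for a smooth density and finitely many bandwidths of order $n^{-1/5}$.

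The constant one is known in two neighbouring problems. Bellec (2017) aggregates $M$ density estimators at a cost of order $(\ln M)/n$, but they must be built on a separate sample. The closest result is that of Bellec and Yang (2019). In the Gaussian mean model with known variance, they aggregate ordered, commuting linear smoothers at a cost which does not depend on their number. In our setting the noise is non-Gaussian, of unknown level and possibly heavy-tailed, and the smoothing operators need not commute.

We construct an estimator $\tilde s$ such that

$$\mathbb E\|\tilde s-s\|_\phi^2\le\inf_{0<h\le1}\mathbb E\|\hat s_h-s\|_\phi^2+\frac Cn.\tag{3}$$

This holds for Gaussian-type kernels when $\Phi$ has bounded range. It requires two moments, no smoothness of $s$ and no calibration. Companion results give the constant one for all the usual kernels on the dyadic collection, and for kernels such as Epanechnikov's on every collection allowed in (2). In the full generality of (2), we obtain the constant $1$ for the bias and $1+\alpha$ for the variance, for any $\alpha>0$. To our knowledge, (3) is new even for bounded responses.

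The basic idea is that $\hat s_h$ is the sum of the contributions of two half-samples. Each contribution can be validated on the other half, so the full-sample estimators are compared without setting data aside. We use medians of means (Nemirovsky and Yudin 1983) in pairwise comparisons, as do Lugosi and Mendelson (2020) and Lecué and Lerasle (2020). The comparisons are combined by a minimax version of $Q$-aggregation (Rigollet 2012, Dai et al. 2012). No logarithm appears because the estimators with nearly optimal bandwidth lie close to a space of bounded dimension. We deduce this fact from the optimality of the oracle bandwidth alone.

Section 2 describes the framework. Section 3 defines the adaptive estimator and states the oracle inequalities. Section 4 shows that they are optimal. The proofs are in Section 5.

## 2. Estimation method

### 2.1. Warped data

Let $X$ take its values in an open interval $A$. Let $\Phi$ be a known, absolutely continuous function on $A$ with derivative $\phi>0$. Set

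$$I=\Phi(A),\quad U=\Phi(X),\quad W=\theta(Y),\quad g=s\circ\Phi^{-1},\quad m_2=\mathbb E[W^2].$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(I)$, so that $\|t\circ\Phi\|_\phi=\|t\|$. Functions on $I$ are extended by zero. Our only assumption on the distribution is the following.

**(M)** There are $B,\mu>0$ such that $\mathbb E[W^2\mid X=x]f_X(x)/\phi(x)\le B$ almost everywhere, $m_2\le B$ and $\mathbb E|W|\ge\mu$.

The estimators use neither $B$ nor $\mu$, and the last condition only excludes $W=0$. A change of variables gives, for $t\in L^2(I)$,

$$\mathbb E[Wt(U)]=\langle t,g\rangle,\qquad\mathbb E[W^2t^2(U)]\le B\|t\|^2.\tag{4}$$

In particular $\|g\|^2\le B$.

Table 1 shows that (M) holds in the four examples of Chagny (2015) as soon as $s$ is bounded and $0<m_2<\infty$. The noise $\varepsilon$ is centred and independent of $X$, with unit variance in Example 2. The lifetime $Z$ is independent of $X$ in Example 3, and of the censoring time $Z'$ in Example 4.

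| Example | $s$ | $\theta(y)$ | $\Phi(x)$ | $I$ | $B$ |
|---|---|---|---|---|---|
| 1. $Y=s(X)+\varepsilon$ | $s$ | $y$ | $F_X(x)$ | $(0,1)$ | $\Vert s\Vert_\infty^2+\mathbb E\varepsilon^2$ |
| 2. $Y=\sigma(X)\varepsilon$ | $\sigma^2$ | $y^2$ | $F_X(x)$ | $(0,1)$ | $\Vert s\Vert_\infty^2\,\mathbb E\varepsilon^4$ |
| 3. $Y=\mathbf 1_{Z\le X}$ | $F_Z$ | $y$ | $F_X(x)$ | $(0,1)$ | $1$ |
| 4. $X=Z\wedge Z'$, $Y=\mathbf 1_{Z\le Z'}$ | $f_Z/(1-F_Z)$ | $y$ | $\int_0^x(1-F_X)$ | $(0,\mathbb EX)$ | $1\vee\Vert s\Vert_\infty$ |

*Table 1. The four examples and a valid constant $B$.*

In Example 4, $I$ is bounded whenever $Z$ or $Z'$ has a finite mean. The estimation of a bounded density is also covered, with $\theta=1$ and $\Phi(x)=x$.

### 2.2. Risk for a fixed bandwidth

A kernel is a function $K\in L^1(\mathbb R)\cap L^2(\mathbb R)$ with integral one. Its norms in these spaces are $\|K\|_1$ and $\|K\|_2$, and $\mathcal FK(\omega)=\int e^{i\omega u}K(u)\,du$. Let $K_{h,u}$ and $T_ht$ be the restrictions to $I$ of $K_h(\cdot-u)$ and $K_h\star t$. By Young's inequality, $T_h$ has operator norm at most $\|K\|_1$. We have $\hat s_h=\hat g_h\circ\Phi$, where

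$$\hat g_h=\frac1n\sum_{i=1}^nW_iK_{h,U_i},\qquad\mathbb E\hat g_h=T_hg.$$

The risk $R(h)=\mathbb E\|\hat s_h-s\|_\phi^2$ therefore equals $b(h)+v(h)$, with

$$b(h)=\|g-T_hg\|^2,\qquad v(h)=\frac{\mathbb E[W^2\|K_{h,U}\|^2]-\|T_hg\|^2}{n}\le\frac{m_2\|K\|_2^2}{nh}.\tag{5}$$

Thus $R(h)$ is at most the quantity between braces in (2).

## 3. Adaptive estimation

### 3.1. Data-driven choice of the weights

Let $n\ge6$. Split the indices into $S_1=\{1,\dots,\lfloor n/2\rfloor\}$ and its complement $S_2$. For $a=1,2$, set

$$p_a=\frac{|S_a|}{n},\qquad\hat g_{h,a}=\frac1n\sum_{i\in S_a}W_iK_{h,U_i},$$

so that $\hat g_h=\hat g_{h,1}+\hat g_{h,2}$.

Let $r\ge2$ be an integer with $2r-1\le|S_1|$. Fix $2r-1$ disjoint blocks in $S_a$, each of size $\lfloor|S_a|/(2r-1)\rfloor$. This size is at least $n/(12r)$. Let $M_{a,r}(t)$ be the median of the averages of $W_it(U_i)$ over these blocks.

The procedure takes as input a finite collection $\mathcal H_n$, and for each $h\in\mathcal H_n$ an integer $r(h)$ and a penalty $\operatorname{pen}(h)$. With $r=r(h)\vee r(h')$, we estimate $\langle\hat g_h-\hat g_{h'},g\rangle$ by

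$$\hat L(h,h')=M_{2,r}(\hat g_{h,1}-\hat g_{h',1})+M_{1,r}(\hat g_{h,2}-\hat g_{h',2}).$$

Note that $\hat L(h,h')=-\hat L(h',h)$. For a probability vector $\pi$ on $\mathcal H_n$, let $\hat g_\pi=\sum_h\pi_h\hat g_h$ and

$$Q(\pi,h')=\|\hat g_\pi\|^2-\|\hat g_{h'}\|^2+\sum_h\pi_h\Big\{\tfrac12\|\hat g_h-\hat g_{h'}\|^2-2\hat L(h,h')+\operatorname{pen}(h)-\operatorname{pen}(h')\Big\}.$$

The adaptive estimator is

$$\tilde s=\hat g_{\hat\pi}\circ\Phi,\qquad\hat\pi\in\arg\min_\pi\max_{h'\in\mathcal H_n}Q(\pi,h').\tag{6}$$

If there are several minimizers, we take the one with the smallest Euclidean norm. Problem (6) is a convex quadratic program, and $\tilde s$ is the warped kernel estimator with kernel $\sum_h\hat\pi_hK_h$.

### 3.2. Results

We distinguish three classes of kernels.

**(K1)** For every $\delta>0$, both $\int_0^\delta K^2$ and $\int_{-\delta}^0K^2$ are positive.

**(K2)** $K$ is a Schwartz function, and $0\le\mathcal FK(\omega)\le1-c_0(|\omega|^\ell\wedge1)$ for some $c_0>0$ and some integer $\ell\ge1$.

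**(K3)** $K$ is even, and $\mathcal FK$ takes a value outside $[0,1]$.

All the usual kernels satisfy (K1). Condition (K2) implies (K1), since it gives $K(0)>0$. It holds for the Gaussian kernel and for its versions of arbitrarily high order, given by $\mathcal FK(\omega)=1-(1-e^{-\omega^2/2})^p$ with $p\in\mathbb N^*$. Condition (K3) holds for the uniform, Epanechnikov and biweight kernels.

We also use two conditions on the collection.

**(G1)** $\mathcal H_n\subset[n^{-2},1]$, and every interval $[h,2h]$ contains at most $N_*$ of its points.

**(G2)** For every $\tau>0$, $C_0(\tau):=\sup_n\sum_{h\in\mathcal H_n}e^{-\tau/h}$ is finite. Moreover $|\mathcal H_n|\le2^{n/4-3}$.

The dyadic collection $\{2^{-k}:1\le k\le\log_2n\}$ satisfies (G1). The first part of (G2) is Assumption (H3) of Chagny (2015).

Our main result uses medians of three means and no penalty.

**Theorem 1.** *Assume (M), and define $\tilde s$ by (6) with $r\equiv2$ and $\operatorname{pen}\equiv0$.*

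*(i) Assume (K2) and that $I$ is bounded. Take $\mathcal H_n=\{e^{-k/n}:k\in\mathbb N,\ 0\le k\le2n\ln n\}$. Then*

$$\mathbb E\|\tilde s-s\|_\phi^2\le\inf_{0<h\le1}\mathbb E\|\hat s_h-s\|_\phi^2+\frac Cn.$$

*(ii) Assume (K1) and (G1), with $I$ arbitrary. Then*

$$\mathbb E\|\tilde s-s\|_\phi^2\le\min_{h\in\mathcal H_n}\mathbb E\|\hat s_h-s\|_\phi^2+\frac Cn.\tag{7}$$

*The constant $C$ depends only on $K,I,B,\mu$, and on $N_*$ in (ii).*

Suppose for instance that the oracle risk is of order $n^{-2\beta/(2\beta+1)}$. The relative excess risk of $\tilde s$ is then at most of order $n^{-1/(2\beta+1)}$. An inequality with factor $1+\vartheta$ and remainder $C/(\vartheta n)$ gives only the square root of this bound.

For general collections, order the bandwidths as $h_1>h_2>\cdots$. Given $\alpha\in(0,1]$, set

$$r(h_k)=2+\lceil\log_2k\rceil,\qquad\operatorname{pen}(h)=\alpha\hat v(h)+\frac1n\sqrt{\frac{r(h)}h},\qquad\hat v(h)=\|p_2\hat g_{h,1}-p_1\hat g_{h,2}\|^2.\tag{8}$$

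The term $\hat v(h)$ is a resampling penalty in the spirit of Arlot (2009).

**Theorem 2.** *Assume (M) and (G2), with $I$ arbitrary.*

*(i) For every kernel $K$, the estimator defined by (6) and (8) satisfies*

$$\mathbb E\|\tilde s-s\|_\phi^2\le\min_{h\in\mathcal H_n}\left\{R(h)+\alpha\frac{m_2\|K\|_2^2}{nh}\right\}+\frac Cn.$$

*(ii) Assume (K3). Let $\varphi(\lambda)=1/(1+\operatorname{dist}(\lambda,[0,1]))$ and*

$$\alpha=\frac1{4\pi\|K\|_2^2}\int_{\mathbb R}\big(1-\varphi^2(\mathcal FK)\big)(\mathcal FK)^2\in(0,1/2].$$

*Run the same procedure with $\varphi(T_h)K_{h,u}$ in place of $K_{h,u}$. The resulting estimator satisfies (7), where $\hat s_h$ is still the unmodified estimator.*

*The constants depend only on $K,B,\mu,\alpha$ and the function $C_0$.*

The correction in (ii) is based on the inadmissibility arguments of Cohen (1966) and Cline (1988).

Under the assumptions of (2), $|\mathcal H_n|$ is polynomial in $n$, so the cardinality bound in (G2) holds for large $n$. For the remaining values of $n$, the null estimator has risk at most $B\le C/n$. Theorem 2(i) therefore improves (2) in every situation where (2) applies, and it dispenses with the higher moment assumption (H5). The second moment cannot be dropped: under (K1), $m_2=\infty$ makes $R(h)$ infinite for all $h\le1$.

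**Remark.** As in (2), $\Phi$ is assumed known. Our results concern mixtures, and we make no claim about the Goldenshluger–Lepski selector itself. For a kernel satisfying neither (K2) nor (K3), such as the triangular one, we prove the exact constant only under (K1) and (G1).

## 4. Optimality

The next result shows that no estimator can improve the leading constant or the order of the remainder in Theorem 1.

**Theorem 3.** *Consider Example 1 with $X$ uniform on $(0,1)$ and $\varepsilon$ standard Gaussian. Assume (K2), and let $\mathcal H_n$ be the dyadic collection. Suppose that estimators $\check s_n$ and numbers $c_1,\gamma_n\ge0$ satisfy*

$$\mathbb E\|\check s_n-s\|^2\le c_1\min_{h\in\mathcal H_n}R(h)+\frac{\gamma_n}n$$

*for all large $n$ and all $s$ with $\|s\|_\infty\le1$. If $(\gamma_n)$ is bounded, then $c_1\ge1$. If $c_1=1$, then $\liminf_n\gamma_n>0$.*

All these distributions satisfy (M) with $B=2$ and $\mu=\sqrt{2/\pi}$.

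## 5. Proofs

The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on the quantities listed in the theorem being proved. Two auxiliary results, Lemmas 9 and 10, are given in Section 5.9.

### 5.1. A deterministic inequality

Fix $h_0\in\mathcal H_n$ and write

$$\Gamma_h=T_h-T_{h_0},\quad f_h=\Gamma_hg,\quad\hat f_{h,a}=\hat g_{h,a}-\hat g_{h_0,a},\quad\hat f_h=\hat g_h-\hat g_{h_0},$$

$$\Delta_h=2\big(\hat L(h,h_0)-\langle\hat f_h,g\rangle\big)-\tfrac12\|\hat f_h\|^2.$$

The following lemma is the analogue, for pairwise comparisons, of Lemma 5.1 in Bellec and Yang (2019).

**Lemma 4.** *We have*

$$\|\tilde s-s\|_\phi^2\le\|\hat g_{h_0}-g\|^2+\max_{h\in\mathcal H_n}\{\Delta_h-\operatorname{pen}(h)+\operatorname{pen}(h_0)\}.$$

*Proof.* On pairs of probability vectors, the function $\bar Q(\pi,q)=\sum_{h'}q_{h'}Q(\pi,h')$ is continuous, convex in $\pi$ and linear in $q$. Moreover $\bar Q(q,q)=0$, because the antisymmetric terms cancel and

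$$\tfrac12\sum_{h,h'}q_hq_{h'}\|\hat g_h-\hat g_{h'}\|^2=\sum_hq_h\|\hat g_h\|^2-\|\hat g_q\|^2.$$

The minimax theorem for continuous convex-concave functions on compact convex sets (Sion 1958) gives $\min_\pi\max_q\bar Q=\max_q\min_\pi\bar Q\le0$. Hence $Q(\hat\pi,h_0)\le0$. It remains to insert this inequality in

$$\|\hat g_{\hat\pi}-g\|^2-\|\hat g_{h_0}-g\|^2=\|\hat g_{\hat\pi}\|^2-\|\hat g_{h_0}\|^2-2\sum_h\hat\pi_h\langle\hat f_h,g\rangle.\qquad\square$$

For a set of indices $S$, let $\nu_S(t)=|S|^{-1}\sum_{i\in S}W_it(U_i)-\langle t,g\rangle$. Then $M_{a,r}(t)-\langle t,g\rangle$ is the median of the $\nu_S(t)$ over the blocks $S$ of $S_a$. By (4), for deterministic $t$,

$$\mathbb E[\nu_S^2(t)]\le B\|t\|^2/|S|.\tag{9}$$

Since $\langle K_{h,u},t\rangle=T_h^*t(u)$, we also have, for every $t\in L^2(I)$,

$$\langle\hat f_{h,a},t\rangle=p_a\big\{\langle f_h,t\rangle+\nu_{S_a}(\Gamma_h^*t)\big\}.\tag{10}$$

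### 5.2. Proof of Theorem 1

Let $h_0$ minimize $R$ over $\mathcal H_n$.

**Step 1. Separation of the bandwidths.** By (K1), $\kappa=\inf_{u\in I}\|K\|_{L^2(I-u)}$ is positive. We have $\|K_{h,u}\|=h^{-1/2}\|K\|_{L^2((I-u)/h)}$, and the interval $(I-u)/h$ grows as $h$ decreases. By the triangle inequality, for $u\in I$ and $h,h'\le1$,

$$\|K_{h,u}\|\ge\kappa h^{-1/2},\qquad\|K_{h,u}-K_{h',u}\|\ge\kappa\,|h^{-1/2}-h'^{-1/2}|.\tag{11}$$

**Step 2. Discretization in case (i).** Let $\partial$ denote differentiation with respect to $\ln h$. Then $\partial^lK_h=(K^{[l]})_h$ for a Schwartz function $K^{[l]}$. Consequently,

$$|\partial R(h)|\le2R(h)^{1/2}\big(\mathbb E\|\partial\hat g_h\|^2\big)^{1/2}\le C\Big(1+\frac1{nh}\Big).$$

By (5) and (11), $R(1)\le C$ and $R(h)\ge\kappa^2\mu^2/(nh)-C/n$. So every $h\le1$ with $R(h)\le R(1)$ satisfies $h\ge c/n$. If $n\ge1/c$, the grid contains a point $h'\in[h,e^{1/n}h]$, and then $R(h')\le R(h)+C/n$. If $n<1/c$, then $R(1)\le C/n$. In both cases,

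$$R(h_0)\le\inf_{0<h\le1}R(h)+C/n.\tag{12}$$

By Lemma 4, both parts of the theorem now follow from

$$\mathbb E\Big[\max_{h\in\mathcal H_n}(\Delta_h)_+\Big]\le C/n.\tag{13}$$

**Step 3. Slices.** Let $d(h)=|h^{-1/2}-h_0^{-1/2}|$. For $j\ge0$, set

$$\rho_j=2^jh_0^{-5/11},\qquad\delta_j=\rho_j^{-1/10},\qquad D_j=4\rho_j^{11/5}.$$

We partition $\mathcal H_n$ into $\mathcal C_0=\{d(h)\le\rho_0\}$ and $\mathcal C_j=\{\rho_{j-1}<d(h)\le\rho_j\}$, $j\ge1$, and discard the empty slices. Define

$$J_0=\{\ln h:0<h\le1,\ d(h)\le\rho_0\},\quad N_0=1,$$

$$J_j=[-\ln D_j,0],\quad N_j=\rho_j^{1/5}\qquad(j\ge1).$$

Since $h_0^{-1/2}=\rho_0^{11/10}$, the inequality $d(h)\le\rho_j$ implies $1/h\le D_j$. Hence $\ln h\in J_j$ for $h\in\mathcal C_j$. Also $1/h$ and $1/h_0$ are at most $D_j$ whenever $\ln h\in J_j$.

On $J_0$ we have $|(h_0/h)^{1/2}-1|\le\delta_0$. This gives $|J_0|\le C\delta_0$ if $\delta_0\le1/2$. If $\delta_0>1/2$, then $D_0$ is bounded and the same conclusion holds. Therefore each $J_j$ is a union of at most $CN_j$ intervals of length at most $\delta_j$. In case (ii), $|\mathcal C_j|\le C(1+|J_j|)\le CN_j$.

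We consider four curves $G=(G_h)$ in $L^2(I)$:

$$G^1_h=\hat f_{h,1},\qquad G^2_h=\hat f_{h,2},\qquad G^3_h=\Gamma_h^*\hat f_{h,1},\qquad G^4_h=\Gamma_h^*f_h.$$

In case (ii), put $\Lambda_j(G)=0$. In case (i), put $m=6\ell+3$, $k=11m+23$ and

$$\Lambda_j^2(G)=\delta_j^{2k-1}\int_{J_j}\|\partial^kG_h\|^2\,d(\ln h).$$

With the convention $0/0=0$, let

$$V_j(S,G)=\max_{h\in\mathcal C_j}\frac{|\nu_S(G_h)|}{\|G_h\|+\Lambda_j(G)}.$$

Finally, let $\xi_{h,i}=W_i(K_{h,U_i}-K_{h_0,U_i})-f_h$ and $\mathcal U_h=n^{-2}\sum_{i\ne i'}\langle\xi_{h,i},\xi_{h,i'}\rangle$. The next three lemmas are proved below.

**Lemma 5.** *Let $|S|\ge n/24$, and let $G$ be one of the four curves that depends only on observations outside $S$. Conditionally on the observations outside $S$, the expectation of $V_j^2(S,G)$ is at most $CN_j/n$.*

**Lemma 6.** *For $j\ge1$, $\mathbb E[\max_{h\in\mathcal C_j}\mathcal U_h^2]\le C\rho_j^{12/5}/n^2$.*

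**Lemma 7.** *For each of the four curves and every $j\ge0$, $\mathbb E[\Lambda_j^2(G)]\le C/n$.*

Let $\zeta_j$ be the median of $V_j(S,G^1)$ over the three blocks $S$ of $S_2$, plus the median of $V_j(S,G^2)$ over the three blocks of $S_1$. Let

$$\Xi_j=\sum_{l=1}^4\Lambda_j(G^l)+V_j(S_2,G^3)+V_j(S_1,G^4)+V_j(S_2,G^4).$$

The three variables in each median are independent given the other half-sample. Lemmas 5, 7 and 9 thus yield

$$\big(\mathbb E\zeta_j^4\big)^{1/2}+\mathbb E\Xi_j^2\le CN_j/n.\tag{14}$$

Moreover, for $h\in\mathcal C_j$,

$$|\hat L(h,h_0)-\langle\hat f_h,g\rangle|\le\zeta_j\big(\|\hat f_{h,1}\|+\|\hat f_{h,2}\|+\Xi_j\big).\tag{15}$$

**Step 4. The two halves do not cancel.** Let $h\in\mathcal C_j$. Applying (10) twice, we get

$$\langle\hat f_{h,1},\hat f_{h,2}\rangle=p_1p_2\big\{\|f_h\|^2+\nu_{S_1}(G^4_h)\big\}+p_2\nu_{S_2}(G^3_h).$$

The operator norm of $\Gamma_h$ is at most $2\|K\|_1$, so

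$$|\nu_{S_a}(G_h^4)|\le C\Xi_j(\|f_h\|+\Xi_j),\qquad|\nu_{S_2}(G_h^3)|\le C\Xi_j(\|\hat f_{h,1}\|+\Xi_j).\tag{16}$$

It follows that $\langle\hat f_{h,1},\hat f_{h,2}\rangle\ge-\frac14\|\hat f_{h,1}\|^2-C\Xi_j^2$, and then that

$$\|\hat f_h\|^2\ge\tfrac12\big(\|\hat f_{h,1}\|^2+\|\hat f_{h,2}\|^2\big)-C\Xi_j^2.$$

Hence $\|\hat f_{h,1}\|+\|\hat f_{h,2}\|\le2\|\hat f_h\|+C\Xi_j$. Together with (15), this gives

$$\Delta_h\le C\zeta_j(\zeta_j+\Xi_j)-\tfrac14\|\hat f_h\|^2.\tag{17}$$

By (14), the contribution of $\mathcal C_0$ to (13) is at most $C/n$.

**Step 5. The other slices.** Let $j\ge1$ and $h\in\mathcal C_j$. Expanding the square gives

$$\|\hat f_h\|^2=\frac1{n^2}\sum_{i=1}^nW_i^2\|K_{h,U_i}-K_{h_0,U_i}\|^2+\frac{n-1}n\Big\{\|f_h\|^2+2\sum_{a=1}^2p_a\nu_{S_a}(G^4_h)\Big\}+\mathcal U_h.$$

Let $\mathcal W$ be the event $\{n^{-1}\sum_i|W_i|\ge\mu/2\}$. On $\mathcal W$ we have $n^{-1}\sum_iW_i^2\ge\mu^2/4$, so (11) and (16) imply

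$$\|\hat f_h\|^2\ge\frac{\kappa^2\mu^2\rho_j^2}{16n}-C\Xi_j^2-|\mathcal U_h|.\tag{18}$$

For $t>0$, $\mathbb Ee^{-t|W|}\le e^{-t\mu+t^2B/2}$. Chernoff's bound gives $\mathbb P(\mathcal W^c)\le e^{-n\mu^2/(8B)}$. This is at most $C\rho_j^{-2}$, since a nonempty slice has $\rho_j\le2n$.

Let $E_j=\{\max_{h\in\mathcal C_j}\Delta_h>0\}$. On $E_j\cap\mathcal W$, (17) and (18) force

$$\zeta_j^2+\Xi_j^2+\max_{h\in\mathcal C_j}|\mathcal U_h|\ge c\rho_j^2/n.$$

By Markov's inequality, (14) and Lemma 6,

$$\mathbb P(E_j)\le C\big(\rho_j^{-2}+\rho_j^{1/5-2}+\rho_j^{12/5-4}\big)\le C\rho_j^{-8/5}.$$

Only two moments of $\Xi_j$ are controlled, but this variable enters (17) linearly. Hölder's inequality therefore applies:

$$\mathbb E\Big[\max_{h\in\mathcal C_j}(\Delta_h)_+\Big]\le C\big(\mathbb E\zeta_j^4\big)^{1/4}\big(\mathbb E(\zeta_j+\Xi_j)^2\big)^{1/2}\,\mathbb P(E_j)^{1/4}\le\frac Cn\rho_j^{-1/5}.$$

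Since $\rho_j\ge2^j$, summing over $j$ proves (13). $\square$

### 5.3. Proof of Lemma 5

After conditioning, $G$ is deterministic. In case (ii), it suffices to sum (9) over the at most $CN_j$ points of $\mathcal C_j$.

In case (i), $G_h(u)$ is a smooth function of $(\ln h,u)$. Cut $J_j$ into at most $CN_j$ intervals of length at most $\delta_j$. On each of them, write $G_h=P_h+H_h$, where $P_h$ is the Taylor polynomial of degree $k-1$ in $\ln h$ at the left endpoint. The integral form of the remainder and the Cauchy–Schwarz inequality give

$$\|H_h\|\le\Lambda_j(G),\qquad|\nu_S(H_h)|\le V'\Lambda_j(G),\qquad V'^2=\frac{\int_{J_j}\nu_S^2(\partial^kG_h)\,d(\ln h)}{\int_{J_j}\|\partial^kG_h\|^2\,d(\ln h)}.$$

By (9), $\mathbb EV'^2\le24B/n$.

On each interval, $P_h$ stays in a fixed space of dimension at most $k$. Choose an orthonormal basis of each of these spaces, and let $V''^2$ be the sum of $\nu_S^2(e)$ over all their elements $e$. Then $\mathbb EV''^2\le CN_j/n$ and

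$$|\nu_S(P_h)|\le V''\|P_h\|\le V''\big(\|G_h\|+\Lambda_j(G)\big).$$

Thus $V_j(S,G)\le V'+V''$. $\square$

### 5.4. Proof of Lemma 6

Let $\ln h\in J_j$. The $\xi_{h,i}$ are independent and centred, so terms of $\mathcal U_h$ with different unordered pairs of indices are orthogonal. Conditioning on the first observation and using (4), we obtain

$$\mathbb E\langle\xi_{h,1},\xi_{h,2}\rangle^2\le B\,\mathbb E\|\Gamma_h^*\xi_{h,1}\|^2\le CD_j.$$

Hence $\mathbb E\mathcal U_h^2\le CD_j/n^2$. In case (ii), we sum this bound over the at most $C\ln D_j$ points of $\mathcal C_j$.

In case (i), $\partial\mathcal U_h=2n^{-2}\sum_{i\ne i'}\langle\partial\xi_{h,i},\xi_{h,i'}\rangle$ and $\mathbb E\|\partial\xi_{h,1}\|^2\le CD_j$. The same argument gives $\mathbb E(\partial\mathcal U_h)^2\le CD_j/n^2$. Since $|J_j|\ge1$,

$$\sup_{\ln h\in J_j}\mathcal U_h^2\le2\int_{J_j}\big\{\mathcal U_h^2+(\partial\mathcal U_h)^2\big\}\,d(\ln h).$$

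In both cases the expected maximum is at most $CD_j(\ln D_j)/n^2\le C\rho_j^{12/5}/n^2$. $\square$

### 5.5. Proof of Lemma 7

Only case (i) requires a proof. Define

$$\mathcal M(d\omega)=\frac{|\mathcal Fg(\omega)|^2}{2\pi}\,d\omega,\qquad\mathcal N(\Omega)=\int_{\mathbb R}\frac{\mathcal M(d\omega)}{1+\omega^2/\Omega^2}.$$

The key point is that the oracle bandwidth controls the low frequencies of $g$.

**Lemma 8.** *In case (i), $\mathcal N(1)\le Ch_0^{-m}/n$, where $m=6\ell+3$.*

For $0\le l\le k$ and $h\le1$, Plancherel's formula gives $\|(K^{[l]})_h\star g\|^2\le Ch^{-2}\mathcal N(1)$. For $\ln h\in J_j$, Lemma 8 then yields

$$\|\partial^lf_h\|^2\le\frac{CD_j^{m+2}}n,\qquad\mathbb E\|\partial^l\hat f_{h,a}\|^2\le\|\partial^lf_h\|^2+\frac{CD_j}n\le\frac{CD_j^{m+2}}n.$$

The operators $\partial^l\Gamma_h^*$, $l\le k$, are uniformly bounded by Young's inequality. By Leibniz's formula, $\mathbb E\|\partial^kG_h\|^2\le CD_j^{m+2}/n$ for all four curves. With $k=11m+23$, we conclude that

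$$n\,\mathbb E\Lambda_j^2(G)\le C\rho_j^{-(2k-1)/10+11(m+2)/5}\ln(2\rho_j)=C\rho_j^{-1/10}\ln(2\rho_j)\le C.\qquad\square$$

### 5.6. Proof of Lemma 8

For $h\le1$, set

$$\mathcal E(h)=\|g\|^2-b(h)=\langle(2T_h-T_h^2)g,g\rangle.$$

Write $T=T_{h_0}$ and $\mathcal E_0=\mathcal E(h_0)$. By Lemma 10, $0\le T\le1-\eta$ with $\eta=ch_0^\ell\in(0,1)$. The operator $P=2T-T^2$ thus satisfies $0\le P\le1-\eta^2$. We bound $\mathcal E_0$ from both sides in terms of $\mathcal N$.

**Upper bound.** Let $w=2g-Tg\in L^2(I)$, and let $\psi=K_{h_0}\star w$ on the whole line. On $I$ we have $\psi=Pg$. Therefore

$$\int\psi g=\mathcal E_0,\qquad\int_I\psi^2=\langle P^2g,g\rangle\le(1-\eta^2)\mathcal E_0.$$

Since $0\le(1+\omega^2)\mathcal FK(h_0\omega)\le Ch_0^{-2}$, we also have

$$\|\psi\|_\infty^2\le\int_{\mathbb R}(\psi^2+\psi'^2)\le Ch_0^{-2}\langle Tw,w\rangle=Ch_0^{-2}\langle P(2-T)g,g\rangle\le2Ch_0^{-2}\mathcal E_0.$$

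For $\delta\le1$, let $\chi(u)=(1-\operatorname{dist}(u,I)/\delta)_+$. The two previous displays give

$$\int_{\mathbb R}\big\{(\chi\psi)^2+\Omega^{-2}((\chi\psi)')^2\big\}\le\Big(1-\eta^2+\frac{C\delta}{h_0^2}+\frac C{(\Omega\delta h_0)^2}\Big)\mathcal E_0.$$

Take $\delta=c'\eta^2h_0^2$ with $c'$ small, and then $\Omega=C'(\eta h_0)^{-3}\ge1$ with $C'$ large. The right-hand side is then at most $(1-\eta^2/2)\mathcal E_0$. Since $\mathcal E_0=\int\chi\psi g$, the Cauchy–Schwarz inequality in the Fourier domain gives $\mathcal E_0^2\le(1-\eta^2/2)\mathcal E_0\,\mathcal N(\Omega)$. Hence

$$\mathcal E_0\le(1-\eta^2/2)\,\mathcal N(\Omega).\tag{19}$$

**Lower bound.** For every $h\le1$, we have $0\le T_h\le1$. Using also (12) and (5), we get

$$\int\mathcal FK(h\omega)\,\mathcal M(d\omega)=\langle T_hg,g\rangle\le\mathcal E(h)=\mathcal E_0+b(h_0)-b(h)\le\mathcal E_0+\frac C{nh}.$$

Now $\mathcal FK(\omega)\ge(1-C\omega^2)_+$. For $y>0$, the choice $h=c''\eta/(1+y)$ with $c''$ small therefore gives

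$$(1-\eta^2/4)\,\mathcal M([-y,y])\le\mathcal E_0+\frac{C(1+y)}{n\eta}.$$

We integrate in $y$ against the probability distribution with survival function $(1+y^2/\Omega^2)^{-1}$, whose mean is $\pi\Omega/2$. This gives

$$(1-\eta^2/4)\,\mathcal N(\Omega)\le\mathcal E_0+\frac{C\Omega}{n\eta}.$$

Combining with (19), we obtain

$$\mathcal N(1)\le\mathcal N(\Omega)\le\frac{C\Omega}{n\eta^3}\le\frac{C}{nh_0^{6\ell+3}}.\qquad\square$$

### 5.7. Proof of Theorem 2

**Part (i).** Fix any $h_0\in\mathcal H_n$. For $h\in\mathcal H_n$, let $r=r(h)\vee r(h_0)$ and $y_h=48Br/n$. Set

$$\zeta_h=\max_{a=1,2}\frac{|M_{3-a,r}(\hat f_{h,a})-\langle\hat f_{h,a},g\rangle|}{\|\hat f_{h,a}\|}.$$

Conditioning on each half-sample in turn, (9) and Lemma 9 give $\mathbb E\zeta_h^{2r}\le2y_h^r$. Hence

$$\mathbb E(\zeta_h^2-4y_h)_+\le\frac{\mathbb E\zeta_h^{2r}}{(4y_h)^{r-1}}\le\frac Cn\,r4^{-r}\le\frac Cn\,r(h)4^{-r(h)}.$$

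Since $4^{-r(h_k)}\le k^{-2}$, the variable $\Sigma=\sum_h(\zeta_h^2-4y_h)_+$ satisfies $\mathbb E\Sigma\le C/n$.

Next, $\hat g_{h,a}=p_a\hat g_h\pm(p_2\hat g_{h,1}-p_1\hat g_{h,2})$. It follows that

$$\Delta_h\le2\zeta_h\big(\|\hat f_h\|+2\hat v(h)^{1/2}+2\hat v(h_0)^{1/2}\big)-\tfrac12\|\hat f_h\|^2\le\frac{10}\alpha\zeta_h^2+\alpha\hat v(h)+\alpha\hat v(h_0).$$

Condition (G2) gives $ke^{-\tau/h_k}\le C_0(\tau)$. So for every $\tau>0$ there is a constant $C_\tau$ with $r(h)\le\tau/h+C_\tau$ on $\mathcal H_n$. Put $w(h)=\sqrt{r(h)/h}$. We multiply the inequality $\sqrt{r(h)}\le\sqrt{\tau/h}+\sqrt{C_\tau}$ by $\sqrt{r(h)}$, and separately by $h^{-1/2}$. After absorbing the cross terms, we get

$$r(h)\le2\sqrt\tau\,w(h)+C_\tau,\qquad w(h)\le\frac{2\sqrt\tau}h+\frac{C_\tau}{4\sqrt\tau}.$$

For $\tau$ small enough, these bounds imply

$$\frac{40y_h}\alpha\le\frac{w(h)+w(h_0)+C}n,\qquad2w(h_0)\le\frac{\alpha\mu^2\|K\|_2^2}{2h_0}+C.$$

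Therefore, for all $h\in\mathcal H_n$,

$$\Delta_h-\operatorname{pen}(h)+\operatorname{pen}(h_0)\le\frac{10}\alpha\Sigma+2\alpha\hat v(h_0)+\frac{\alpha\mu^2\|K\|_2^2}{2nh_0}+\frac Cn.$$

Finally, $\mathbb E\hat v(h_0)=p_1p_2v(h_0)\le v(h_0)/4$ and $\mu^2\le m_2$. Lemma 4 and (5) conclude the proof of (i).

**Part (ii).** The operator $T_h$ is self-adjoint, and $0<\varphi\le1$. We choose jointly measurable versions of the functions $\varphi(T_h)K_{h,u}$; by (4), this choice almost surely has no effect. The proof of (i) uses only that each estimator is an average of i.i.d. terms and satisfies the variance bound in (5). It thus applies to the modified estimators, whose risks we denote by $R^\varphi(h)$. It is enough to show that

$$R^\varphi(h)\le R(h)-\alpha\frac{m_2\|K\|_2^2}{nh}+\frac Cn.\tag{20}$$

The bias does not increase, because $|1-\lambda\varphi(\lambda)|\le|1-\lambda|$ for all real $\lambda$.

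For the variance, let $J$ be an interval and define on $L^2(\mathbb R)$

$$\mathcal T_Jt=\mathbf 1_J\,\big(K\star(\mathbf 1_Jt)\big),\qquad q(J)=\big\langle(1-\varphi^2)(\mathcal T_J)\,\mathbf 1_JK,\ \mathbf 1_JK\big\rangle_{L^2(\mathbb R)}\ge0.$$

Rescaling around $u$ gives

$$\|K_{h,u}\|^2-\|\varphi(T_h)K_{h,u}\|^2=h^{-1}q\big((I-u)/h\big).$$

As the endpoints of $J$ tend to $-\infty$ and $+\infty$, the uniformly bounded self-adjoint operators $\mathcal T_J$ converge strongly to $\mathcal T_{\mathbb R}$. By polynomial approximation, the same holds for continuous functions of them. Thus $q(J)\to q(\mathbb R)$, and $q(\mathbb R)=2\alpha\|K\|_2^2$ by Plancherel's formula.

There is therefore $L>0$ such that $q(J)\ge\alpha\|K\|_2^2$ whenever $J\supset(-L,L)$. The set of $u\in I$ for which $(I-u)/h$ does not contain $(-L,L)$ has length at most $2Lh$. Applying (4) to its indicator, we get

$$\mathbb E\big[W^2q((I-U)/h)\big]\ge\alpha\|K\|_2^2\,(m_2-2BLh).$$

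Since $\|T_hg\|^2\le C$, inequality (20) follows from (5). $\square$

### 5.8. Proof of Theorem 3

We use Gaussian priors for which the kernel estimators are asymptotically Bayes, as in the classical proof of Pinsker's bound (Tsybakov 2009, Chapter 3). We may assume that $|\check s_n|\le1$, since clipping does not increase the risk when $\|s\|_\infty\le1$.

Fix a dyadic $h$, which belongs to $\mathcal H_n$ for large $n$. Let $\lambda_k$ be the positive eigenvalues of $T_h$, with orthonormal eigenfunctions $e_k$. These functions are bounded. Lemma 10 gives $\sup_k\lambda_k<1$, and Mercer's theorem gives $t_h:=\sum_k\lambda_k=K(0)/h$.

Put $\tau_k^2=\lambda_k/(1-\lambda_k)$. Let $d_n\le n$ be the largest index with $\sum_{k\le d_n}\tau_k\|e_k\|_\infty\le n^{1/4}$, so that $\sum_{k\le d_n}\lambda_k\to t_h$. Let $\Pi_h$ be the distribution of

$$s=n^{-1/2}\sum_{k\le d_n}\tau_kz_ke_k,$$

where the $z_k$ are independent standard Gaussian variables. Minkowski's inequality gives $\mathbb E_{\Pi_h}\|s\|_\infty^6=O(n^{-3/2})$. The event $\{\|s\|_\infty>1\}$ therefore contributes $o(1/n)$ to the Bayes risk of $\check s_n$.

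By (5) and the identity $\int_0^1\|K_{h,u}\|^2du=\sum_k\lambda_k^2$,

$$n\,\mathbb E_{\Pi_h}R(h)\le\sum_k\lambda_k(1-\lambda_k)+\big(1+\mathbb E_{\Pi_h}\|s\|_\infty^2\big)\sum_k\lambda_k^2=t_h+o(1).$$

The posterior covariance matrix of the coefficients of $s$ is

$$\Big(n\operatorname{diag}(\tau_k^{-2})+\sum_{i=1}^ne(X_i)e(X_i)^\top\Big)^{-1},\qquad e=(e_k)_{k\le d_n}.$$

The trace of the inverse is convex on positive definite matrices. By Jensen's inequality, the minimal Bayes risk is thus at least

$$\frac1n\sum_{k\le d_n}(1+\tau_k^{-2})^{-1}=\frac{t_h-o(1)}n.$$

Hence $t_h\le c_1t_h+\gamma_n+o(1)$. If $(\gamma_n)$ is bounded, we let $n\to\infty$ and then $h\to0$, and obtain $c_1\ge1$.

Now suppose that $c_1=1$ and that $\gamma_n\to0$ along a subsequence. Along it, the Bayes risks of $\check s_n$ and $\hat s_h$ exceed the minimal one by $o(1/n)$. Both estimators are then at mean squared distance $o(1/n)$ from the posterior mean. So $\sqrt n\,\|\check s_n-\hat s_h\|\to0$ in probability under the marginal distribution $\mathbb Q_h$ of the data.

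Let $\mathbb P_0$ be the distribution of the data when $s=0$. By convexity, the Kullback–Leibler divergence satisfies $\mathrm{KL}(\mathbb P_0,\mathbb Q_h)\le\frac12\sum_k\tau_k^2<\infty$. For every event $E$,

$$\mathbb P_0(E)\ln\frac1{\mathbb Q_h(E)}\le\mathrm{KL}(\mathbb P_0,\mathbb Q_h)+\ln2.$$

The convergence therefore also holds under $\mathbb P_0$. Taking $h=1/2$ and $h=1/4$, we find that $\sqrt n\,\|\hat s_{1/2}-\hat s_{1/4}\|\to0$ in $\mathbb P_0$-probability.

However, $T_{1/2}\ne T_{1/4}$, since their traces differ. Choose $t$ with $w=(T_{1/2}-T_{1/4})t\ne0$. Under $\mathbb P_0$,

$$\sqrt n\,\langle\hat s_{1/2}-\hat s_{1/4},t\rangle=n^{-1/2}\sum_{i=1}^n\varepsilon_iw(X_i)$$

has a nondegenerate Gaussian limit. This is a contradiction. $\square$

### 5.9. Useful tools

The first tool is a moment form of the usual median-of-means argument.

**Lemma 9.** *Let $z_1,\dots,z_{2r-1}$ be independent, with $\mathbb Ez_i^2\le\sigma^2$. Then $|\operatorname{med}_iz_i|\le\operatorname{med}_i|z_i|$ and $\mathbb E(\operatorname{med}_i|z_i|)^{2r}\le(4\sigma^2)^r$.*

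*Proof.* At least $r$ of the $|z_i|$ are greater than or equal to $|\operatorname{med}_iz_i|$, which proves the first claim. For the second, take expectations in

$$(\operatorname{med}_i|z_i|)^{2r}\le\sum_{|S|=r}\prod_{i\in S}z_i^2.$$

The sum has at most $4^r$ terms. $\square$

**Lemma 10.** *Assume (K2) and that $I$ is bounded. There is $c>0$ such that $0\le T_h\le1-ch^\ell$, as self-adjoint operators, for all $h\le1$.*

*Proof.* For $t\in L^2(I)$,

$$\langle T_ht,t\rangle=\frac1{2\pi}\int\mathcal FK(h\omega)\,|\mathcal Ft(\omega)|^2d\omega\ge0.$$

Since $|\mathcal Ft|^2\le|I|\,\|t\|^2$, the frequencies $|\omega|\le\pi/(2|I|)$ carry at most half of $\|t\|^2$. At all other frequencies, (K2) gives $1-\mathcal FK(h\omega)\ge2ch^\ell$ for a suitable $c$. $\square$
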